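\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\pers}{\operatorname{pers}}
\newcommand{\Pers}{\operatorname{Pers}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\Var}{\operatorname{Var}}

\title{A bandwidth threshold for random Fourier features of the persistence weighted Gaussian kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistence weighted Gaussian kernel embeds persistence diagrams injectively into a Hilbert space, but it is computed through finitely many random Fourier features. This paper asks how many features are needed to distinguish all pairs of diagrams at bottleneck distance greater than a small number $t$. We consider the ball model diagrams of degree $1\le q\le d-1$ of arbitrary finite subsets of $[0,1]^d$, with $d\ge3$ and weight exponent $p>d+1$. Up to logarithmic factors, the answer is $t^{-2}$ for every bandwidth between $t\log(1/t)$ and $1/t$. With fewer features, with high probability, some such pair has exactly the same feature vector. At bandwidth $t/\log(1/t)$ the answer drops to $t^{-2d/(d+2)}$, again up to logarithmic factors, and no continuous vectorization has a better exponent. We also show that the exact kernel with a fixed bandwidth separates these pairs by only $\exp(-t^{-1+o(1)})$ in the worst case.
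\end{abstract}

\section{Introduction}

Persistence diagrams summarize the rings and cavities of a point set over all scales. Most statistical methods can use them only after they have been turned into vectors. Kusano, Fukumizu and Hiraoka \cite{KFH17} proposed the \emph{persistence weighted Gaussian kernel} (PWGK) for this purpose. They showed that its feature map is injective. They also showed that it is stable on diagrams of point sets in a bounded region of $\R^d$, when the exponent $p$ of the weight exceeds $d+1$. For fast computation they replace the kernel by $M$ random Fourier features.

Injectivity is one of the advantages over persistence images \cite{AEK17} listed in \cite{KFH17}. However, it is a property of the exact kernel. This paper studies how much of it survives in the $M$ numbers that are actually computed.

\subsection{Resolution of a vectorization}

Let $\cP$ be the set of nonempty finite subsets of $[0,1]^d$, with the Hausdorff distance, and let $D_q(X)$ be the $q$-th persistence diagram of the union of balls around $X\in\cP$. We say that a map $F$ on $\cP$ \emph{resolves the scale $t$} if
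\[
\dB(D_q(X),D_q(Y))>t\quad\Longrightarrow\quad F(X)\ne F(Y),
\]
where $\dB$ is the bottleneck distance. As in the stability theorem of \cite{KFH17}, the number of points is not restricted.

This requirement is weak, since it allows infinite precision and any method of decoding. If the random Fourier features fail it, then two point sets with distant diagrams have identical rows in every approximated Gram matrix.

\subsection{Contribution}

Let $1\le q\le d-1$ and $p>d+1$, let $t$ be small, and put
\[
\Lambda=\log(1/t),\qquad \kappa=\frac{2d}{d+2}.
\]
We denote the bandwidth of the Gaussian kernel by $\sigma$. The statements about random features below hold with probability at least $1-t$.

\begin{enumerate}
\item[(i)] For $d\ge3$ and every $\sigma\in[t\Lambda,1/t]$, the scale $t$ is not resolved by $ct^{-2}\Lambda^{-4}$ random Fourier features (Theorem \ref{thm:collision}). It is resolved by $Ct^{-2}\Lambda^2$ of them (Theorem \ref{thm:wide}).
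\item[(ii)] For $d\ge2$ and $\sigma=t/\Lambda$, it is resolved by $Ct^{-\kappa}\Lambda^6$ features, with a margin polynomial in $t$ (Theorem \ref{thm:narrow}).
\item[(iii)] For $d\ge2$, no continuous map to $\R^M$ with $M<ct^{-\kappa}$ resolves it (Theorem \ref{thm:all}).
\end{enumerate}

Thus the exponent jumps when the bandwidth crosses the resolution. In $\R^3$, changing $\sigma$ by the factor $\Lambda^2$ changes the exponent from $2$ to the optimal value $6/5$. At any fixed bandwidth, random Fourier features need about as many coordinates as a pixel grid of mesh $t$.

The direction of the jump may be unexpected. A small bandwidth makes the relative error of the approximated kernel values large \cite[Section 3.4]{KFH17}, and yet it is the small bandwidth that needs fewer features here.

The main work is the lower bound in (i). We realize two diagrams that have $ct^{-1}\Lambda^{-1}$ moments in common, so that their features differ by an exponentially small amount. We then cancel this difference exactly by moving very short generators, of the kind that the weight is designed to discount. The same example gives the worst-case separation of the exact PWGK (Corollary \ref{cor:exact}).

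\subsection{Related works}

Divol and Polonik \cite{DP19} extended the stability theorem of \cite{KFH17} to other weights. In the inverse direction, \cite{CB19,BW20} give obstructions to bi-Lipschitz and coarse embeddings of spaces of diagrams. The closest positive result is due to Mitra and Virk \cite{MV24}. They map bounded diagrams with at most $n$ generators into a Euclidean space, with one coordinate per landmark diagram, and give explicit separation above a threshold. To our knowledge, the number of features needed to resolve a given scale on $\cP$ has not been determined before.

The standard guarantees for random Fourier features \cite{RR07,SS15} bound the additive error in the kernel. Recovery of well-separated atoms from random Fourier moments is studied in \cite{GBKT21,PKP23}, and Moitra \cite{Moi15} found a sharp threshold for the conditioning of super-resolution. For multisets of bounded size, generic analytic moments are injective once their number exceeds twice the dimension, whatever the scale of their parameters \cite{AGA23}. Our generators are neither separated nor bounded in number, and our threshold concerns exact equality of the features.

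Several tools are borrowed. Matching moments is a usual source of lower bounds for Gaussian mixtures \cite{WY20}. Functions with many critical values go back to Whitney \cite{Whi35}, and we use a finite version of Grinberg's example \cite{Gri85}. Ferry \cite{Fer76} found the same phenomenon for distance functions; see also \cite{ACD24} for smooth sets with many short generators. The smoothing in Appendix \ref{sec:area} is that of \cite{LL86,Ede99}. Lemma \ref{lem:sample} uses Maurey's sampling argument, as in \cite{RV08,SFBL98}.

Section \ref{sec:back} fixes the notation. Section \ref{sec:res} proves (ii), (iii) and the upper bound in (i). Section \ref{sec:coll} constructs the point sets with equal features. The proofs of three lemmata are deferred to the appendices.

\section{Backgrounds}\label{sec:back}

Throughout, $d\ge2$ and $1\le q\le d-1$, and homology has coefficients in a field. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, $q$ and the weight function, and $t$ is always assumed small in terms of these data.

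\subsection{Ball model and stability}

Let $Q=[0,1]^d$. For a compact set $Z\subset Q$ with tame distance function $\dist_Z$, let $D_q(Z)$ be the diagram of the sub-level sets of $\dist_Z$ in $Q$. Since $Q$ is convex, the sub-level sets in $\R^d$ give the same diagram. A generator is written $x=(b,e)$, where $0\le b<e\le\sqrt d$, and $\pers(x)=e-b$. Distances between generators are measured in the maximum norm, and $A^s$ denotes the closed $s$-neighborhood of $A\subset\R^2$ in this norm.

The stability theorem \cite{CEH07} states that the diagrams of tame continuous functions $f,g$ on $Q$ are at bottleneck distance at most $\|f-g\|_\infty$. In particular, $Z\mapsto D_q(Z)$ is $1$-Lipschitz for the Hausdorff distance. For each $s>d$, the total persistence $\Pers_s(D)=\sum_{x\in D}\pers(x)^s$ of $D=D_q(X)$ is bounded uniformly over $X\in\cP$ \cite{CEHM10,KFH17}.

We also need to know that these diagrams occupy little area. The proof is in Appendix \ref{sec:area}.

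\begin{lem}\label{lem:area}
For every $X\in\cP$, we have $\area(D_q(X)^t)\le Ct^{2-\kappa}\Lambda$.
\end{lem}

\subsection{The PWGK and its random Fourier features}

Fix $C_0>0$ and an integer $p>d+1$, and let $w(x)=\arctan(C_0\pers(x)^p)$. A diagram $D$ defines the measure $\mu_D=\sum_{x\in D}w(x)\delta_x$, whose Fourier transform is
\[
\hat\mu_D(z)=\sum_{x\in D}w(x)\exp(\ii\langle z,x\rangle),\qquad z=(z^1,z^2)\in\R^2.
\]
The PWGK embeds $\mu_D$ by the kernel $\exp(-|x-y|^2/2\sigma^2)$. The resulting Hilbert distance $d_\sigma$ satisfies
\begin{equation}\label{eq:dsigma}
d_\sigma(D,E)^2=\Ex|\hat\mu_D(z)-\hat\mu_E(z)|^2,\qquad z\sim N(0,\sigma^{-2}I).
\end{equation}
Let $z_1,\dots,z_M$ be independent with this distribution. The \emph{random Fourier features} of $X\in\cP$ form the vector
\[
B(X)=\bigl(\hat\mu_{D_q(X)}(z_a)\bigr)_{a=1}^M\in\mathbb{C}^M.
\]

On bounded sets, the gradient of $w(x)\exp(\ii\langle z,x\rangle)$ is at most $C(1+|z|)\pers(x)^{p-1}$. Summing over an optimal matching of two diagrams in $[0,\sqrt d]^2$ gives
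\begin{equation}\label{eq:cont}
|\hat\mu_D(z)-\hat\mu_E(z)|\le C(1+|z|)\bigl(\Pers_{p-1}(D)+\Pers_{p-1}(E)\bigr)\dB(D,E).
\end{equation}
Hence $B$ is continuous on $\cP$.

Let $\mathcal N_t$ be the set of signed measures $\mu_{D_q(X)}-\mu_{D_q(Y)}$ with $X,Y\in\cP$ and $\dB(D_q(X),D_q(Y))>t$. Then $B$ resolves the scale $t$ if and only if no $\nu\in\mathcal N_t$ satisfies $\hat\nu(z_a)=0$ for all $a$. Every $\nu\in\mathcal N_t$ has total variation at most $C$, so $\hat\nu$ is bounded by $C$ and is $C$-Lipschitz. The next lemma is proved in Appendix \ref{sec:lemmata}.

\begin{lem}\label{lem:freq}
For every $\nu\in\mathcal N_t$, there is $z_0$ with $|z_0|\le C\Lambda/t$ and $|\hat\nu(z_0)|\ge t^{p+3}$.
\end{lem}

\section{Resolution of feature vectors}\label{sec:res}

\subsection{Lower bound for continuous vectorizations}

\begin{lem}\label{lem:box}
Let $0<b<e\le b\sqrt{1+1/q}$. The union of balls around
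\[
G(b,e)=\{\pm b/\sqrt q\}^q\times\{\pm\sqrt{e^2-b^2}\}\times\{0\}^{d-q-1}
\]
has $(b,e)$ as its only generator of degree $q$.
\end{lem}

\begin{proof}
The set consists of the vertices of a $(q+1)$-dimensional box $K$ with half-sides $s_i$, where $\sum s_i^2=e^2$ and $\min s_i^2=e^2-b^2$. The nearest point projection is a deformation retraction of the union of $r$-balls onto its intersection with $K$.

On $K$, the squared distance to the vertices is $\sum(s_i-|y_i|)^2$. It equals $e^2$ at the center, decreases along rays from the center, and has maximum $b^2$ on $\partial K$. Hence the intersection is $K$ for $r\ge e$. It retracts radially onto the sphere $\partial K$ for $b\le r<e$, and onto a proper compact semialgebraic subset of this sphere for $r<b$. In the last case $H_q$ vanishes.
\end{proof}

\begin{thm}\label{thm:all}
If a continuous map $F:\cP\to\R^M$ resolves the scale $t$, then $M\ge ct^{-\kappa}$.
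\end{thm}

\begin{proof}
Fix a closed square $S$ in $\{0<b<e<\min(1,b\sqrt{1+1/q})\}$. Put $\ell=t^{2/(d+2)}$, so that $(\ell/t)^2=\ell^{-d}=t^{-\kappa}$. For some $n\ge ct^{-\kappa}$, we can choose $8t$-separated points $x_1,\dots,x_n$ whose $t$-neighborhoods lie in $\ell S$. We can also choose $8\ell$-separated points $\bm c_1,\dots,\bm c_n$ whose $\ell$-balls lie in $Q$. For $u\in[-1,1]^n$, let
\[
X_u=\bigcup_{j=1}^n\bigl(\bm c_j+G(x_j+tu_j(1,1))\bigr).
\]
Up to radius $2\ell$, balls around different boxes are disjoint. So the generators of $D_q(X_u)$ born before $2\ell$ are exactly the points $x_j+tu_j(1,1)$.

If $|u_j|=1$, the $j$-th of these points is at distance at least $2t$ from the diagonal and from every generator of $D_q(X_{-u})$. Therefore $F(X_u)\ne F(X_{-u})$ for all $u\in\partial[-1,1]^n$. The Borsuk--Ulam theorem gives $M\ge n$.
\end{proof}

\subsection{Narrow bandwidth}

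We next show that the features of \cite{KFH17} attain this exponent at a suitable bandwidth. The following sampling estimate is proved in Appendix \ref{sec:lemmata}.

\begin{lem}\label{lem:sample}
Let $\sigma=t/\Lambda$. With probability at least $1-t$, every real integrable function $f$ supported in $[-1,\sqrt d+1]^2$ with $\max_a|\hat f(z_a)|\le t\|f\|_1/4$ satisfies
\[
\Ex|\hat f(z)|^2\le C(\Lambda^3/M+t^2)\|f\|_1^2 .
\]
\end{lem}

\begin{thm}\label{thm:narrow}
Let $\sigma=t/\Lambda$ and $M\ge Ct^{-\kappa}\Lambda^6$. With probability at least $1-t$, all $X,Y\in\cP$ with $\dB(D_q(X),D_q(Y))>t$ satisfy $\|B(X)-B(Y)\|_\infty\ge t^C$.
\end{thm}

\begin{proof}
We work on the event of Lemma \ref{lem:sample}. Let $\nu\in\mathcal N_t$ be the measure associated with $X,Y$. For $j\ge1$, let $f_j$ be the convolution of $\nu$ with the density of $N(0,\frac12j\sigma^2I)$, and put
\[
I_j=\int|\hat\nu(z)|^2\exp(-j\sigma^2|z|^2/2)\,dz .
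\]
Then $I_j=4\pi^2\|f_j\|_2^2$ and $\Ex|\hat f_j|^2=\frac{\sigma^2}{2\pi}I_{j+1}$.

We have $I_1\le C\sigma^{-2}$. By Lemma \ref{lem:freq} and the Lipschitz bound, $|\hat\nu|\ge t^{p+3}/2$ on a disc of radius $ct^{p+3}$ on which $\sigma|z|\le C$. Hence $I_j\ge t^C$ for all $j\le\Lambda+1$. The product of the ratios $I_{j+1}/I_j$ over $j\le\Lambda$ is thus at least $\exp(-C\Lambda)$, so one of them is at least $c$. For this $j$,
\begin{equation}\label{eq:pigeon}
\Ex|\hat f_j|^2\ge c\sigma^2\|f_j\|_2^2\ge t^{C_1}
\end{equation}
with a constant $C_1\ge1$.

Let $U$ be the $C_2t$-neighborhood of the two diagrams, and let $f=f_j1_U$. Since $j\sigma^2\le t^2/\Lambda$, the Gaussian tail bound gives $\|f_j-f\|_1\le Ct^{C_2^2}\le t^{C_1+2}$ when $C_2$ is large. By \eqref{eq:pigeon}, it follows that $\Ex|\hat f|^2\ge\frac14\Ex|\hat f_j|^2$. In particular, $\|f\|_1\ge(\Ex|\hat f|^2)^{1/2}\ge t^{C_1}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:area} now give
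\[
\Ex|\hat f|^2\ge c\sigma^2\|f\|_2^2\ge\frac{c\sigma^2}{\area(U)}\|f\|_1^2\ge ct^\kappa\Lambda^{-3}\|f\|_1^2 .
\]

Suppose that $|\hat\nu(z_a)|\le t^{C_1+2}$ for all $a$. Since $|\hat f_j|\le|\hat\nu|$, we have $|\hat f(z_a)|\le2t^{C_1+2}\le t\|f\|_1/4$. Lemma \ref{lem:sample} then yields $ct^\kappa\Lambda^{-3}\le C(\Lambda^3/M+t^2)$. As $\kappa<2$, this contradicts the assumption on $M$.
\end{proof}

\subsection{Wide bandwidth}

For a wide bandwidth, the frequency $z_0$ of Lemma \ref{lem:freq} may lie far beyond those sampled, so we extrapolate. Let $V=[-1/\sigma,1/\sigma]^2$, and let $T$ be a complex polynomial on $\R^2$ of degree at most $n$. We use two classical inequalities:
\begin{itemize}
\item Chebyshev's inequality gives $|T(z)|\le(2\sigma R)^n\sup_V|T|$ when $|z|\le R$ and $\sigma R\ge1$.
\item The Remez inequality \cite{BG73} gives $\sup_V|T|\le16^n\sup_S|T|$ for every measurable $S\subset V$ with at least half the area of $V$.
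\end{itemize}

\begin{lem}\label{lem:remez}
Let $t\Lambda\le\sigma\le1/t$ and $\nu\in\mathcal N_t$. There are $\tau>0$ and a polynomial $T$ of degree at most $C\Lambda/t$ such that the set $\{z\in V:|T(z)|>\tau\}$ has at least half the area of $V$, and $|\hat\nu|\ge\exp(-C\Lambda^2/t)$ on this set.
\end{lem}

\begin{proof}
Let $R=C\Lambda/t$ be the radius in Lemma \ref{lem:freq}, and put $n=\lceil C_3R\rceil$ with $C_3$ large. Let $T$ be the Taylor polynomial of $\hat\nu$ at $0$ of degree $n-1$. Then $|\hat\nu(z)-T(z)|\le(C|z|/n)^n$. In particular, $|T(z_0)|\ge t^{p+3}/2\ge2^{-n}$, and so $\sup_V|T|\ge(4\sigma R)^{-n}$.

Put $\tau=(100\sigma R)^{-n}$. By the Remez inequality, $|T|\le\tau$ cannot hold on half of $V$. On $V$ we also have $|\hat\nu-T|\le(C/(\sigma n))^n\le\tau/2$. Hence $|\hat\nu|\ge\tau/2\ge\exp(-C\Lambda^2/t)$ on the set in question.
\end{proof}

\begin{thm}\label{thm:wide}
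Let $t\Lambda\le\sigma\le1/t$ and $M\ge Ct^{-2}\Lambda^2$. With probability at least $1-t$, the map $B$ resolves the scale $t$.
\end{thm}

\begin{proof}
Each set in Lemma \ref{lem:remez} has probability at least $c$. It is the positivity set in $V$ of the real polynomial $|T|^2-\tau^2$, so these sets form a class of VC dimension $v\le Ct^{-2}\Lambda^2$. By the $\varepsilon$-net theorem \cite{BEHW89}, a sample of size $C(v+\Lambda)$ meets all of them with probability at least $1-t$. Then no $\hat\nu$ with $\nu\in\mathcal N_t$ vanishes on the whole sample.
\end{proof}

\section{Point sets with equal features}\label{sec:coll}

In this section $d\ge3$. We prove that the exponent in Theorem \ref{thm:wide} cannot be improved.

\begin{thm}\label{thm:collision}
Let $d\ge3$, $t\Lambda\le\sigma\le1/t$ and $1\le M\le ct^{-2}\Lambda^{-4}$. With probability at least $1-t$, there are $X,Y\in\cP$ such that
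\[
B(X)=B(Y)\qquad\text{and}\qquad\dB(D_q(X),D_q(Y))>t .
\]
\end{thm}

\subsection{Compact sets with prescribed diagrams}

Let $Q'=[0,1]^{d-1}$. We call $\phi:Q'\to[0,\frac12]$ \emph{admissible} if it is $C^2$ and subanalytic, $\nabla^2(\phi^2)\le2I$, and $\partial_i\phi(\bm y)=0$ whenever $y_i\in\{0,1\}$. Subanalyticity only serves to make the sets below triangulable and the functions tame. For such $\phi$, define $h\ge0$ and $Z_\phi$ by
\[
h(\bm x)^2=\max_{\bm y\in Q'}\bigl(\phi(\bm y)^2-|\bm x-\bm y|^2\bigr),\qquad
Z_\phi=\{(\bm x,s)\in Q:|s-\tfrac12|\ge h(\bm x)\}.
\]

\begin{lem}\label{lem:slab}
If $\phi$ is admissible, then $D_q(Z_\phi)$ is the reduced diagram of degree $q-1$ of the sub-level sets of $\phi$.
\end{lem}

\begin{proof}
We first show that $\dist_{Z_\phi}(\bm y,\frac12)=\phi(\bm y)$. The inequality $\ge$ follows from the definition of $h$.

For the reverse inequality, put $\bm x=\bm y-\frac12\nabla(\phi^2)(\bm y)$. The coordinate $x_i$ is nondecreasing in $y_i$ and equals $y_i$ when $y_i\in\{0,1\}$, so $\bm x\in Q'$. The concave function $\bm y'\mapsto\phi(\bm y')^2-|\bm x-\bm y'|^2$ is stationary at $\bm y$. Hence $h(\bm x)^2+|\bm x-\bm y|^2=\phi(\bm y)^2$. Since $h\le\frac12$, the point $(\bm x,\frac12+h(\bm x))$ belongs to $Z_\phi$, and its distance from $(\bm y,\frac12)$ is $\phi(\bm y)$.

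The set $Z_\phi$ contains the top and bottom faces of $Q$, and $\dist_{Z_\phi}(\bm y,s)$ is nonincreasing in $|s-\frac12|$. So, for $r\ge0$, the upper and lower halves of $\{\dist_{Z_\phi}\le r\}$ deformation retract onto these faces. The two halves intersect in a copy of $\{\phi\le r\}$. The Mayer--Vietoris sequence gives isomorphisms $H_q(\{\dist_{Z_\phi}\le r\})\cong\tilde H_{q-1}(\{\phi\le r\})$ that commute with inclusions.
\end{proof}

We create generators by making dents in the flat parts of a monotone function. Let $\Sigma\subset\R^{d-1}$ be the origin if $q=1$, and the unit sphere of a $q$-dimensional coordinate subspace if $q\ge2$. The function $\beta=(1-4\dist_\Sigma^2)_+^3$ is $C^2$, and $\{\beta\ge s\}$ is homotopy equivalent to $\Sigma$ for $0<s\le1$. For a cube $K$ with center $\bm c$ and side $4r$, put $\beta_K(\bm y)=\beta((\bm y-\bm c)/r)$. This function is supported in the interior of $K$.

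\begin{lem}\label{lem:dent}
Let $\phi_0$ be continuous on $Q'$ and nondecreasing in each variable, with $\phi_0(0)=0$. Suppose that $\phi_0=e_j$ on each of finitely many disjoint closed cubes $K_j\subset Q'$, and let $0<b_j<e_j$. Then the reduced diagram of degree $q-1$ of
\[
\phi=\phi_0-\sum_j(e_j-b_j)\beta_{K_j}
\]
consists exactly of the points $(b_j,e_j)$.
\end{lem}

\begin{proof}
For $r\ge0$, the set $\{\phi_0\le r\}$ is star-shaped about $0$. The set $\{\phi\le r\}$ is its disjoint union with one set homotopy equivalent to $\Sigma$ in each $K_j$ with $b_j\le r<e_j$. Each of these sets contributes one class to $\tilde H_{q-1}$. That class becomes zero at $r=e_j$, when all of $K_j$ enters the star-shaped set.
\end{proof}

\subsection{Two diagrams with many equal moments}

We first define the short generators that will be moved. Let $1\le m\le1/t$ be an integer, and let $\delta=t^6$. For $0\le j,k<m$, put
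\[
e_{jk}=\delta(2+j+mk),\qquad x_{jk}=(e_{jk}-\delta(1+k),\ e_{jk}).
\]
For $u\in\R^{m\times m}$ with $\|u\|_\infty\le\delta/4$, let $A_u$ be the diagram $\{x_{jk}+u_{jk}(1,1)\}$.

\begin{prop}\label{prop:pair}
There are an integer $n$ with $c/(t\Lambda)\le n\le1/t$ and finite diagrams $D,E$ with the following properties.
\begin{enumerate}
\item[(a)] $|\hat\mu_D(z)-\hat\mu_E(z)|\le(Ct|z|)^n$ for all $z\in\R^2$.
\item[(b)] $\dB(D\cup A_u,E\cup A_0)\ge2t$ for all $u$.
\item[(c)] For every $\varepsilon>0$, there are a continuous family $X_u\in\cP$ and a set $Y\in\cP$ such that $\dB(D_q(X_u),D\cup A_u)\le\varepsilon$ for all $u$, and $\dB(D_q(Y),E\cup A_0)\le\varepsilon$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $c_0$ be a small constant, and let $L$ be the largest integer with $c_0/(L4^L)\ge t$. Put $W=c_0/L$, $N=4^L$ and $n=N/4$. Then $t\le W/N\le8t$, and $n$ has order $1/(t\Lambda)$. For $0\le j<N$, let $v_j=W(2-\cos(\pi j/N))$, and define
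\begin{align*}
D&=\{(v_j-4t,v_j):j\equiv\pm1 \bmod 8\},\\
E&=\{(v_j-4t,v_j):j\equiv\pm3 \bmod 8\}.
\end{align*}

(a) Reflect the angles $\pi j/N$ with $j\equiv-1$ or $-3$ modulo $8$, which does not change their cosines. The angles of each diagram then become $n$ equally spaced points on the circle. Hence every polynomial in $v_j$ of degree less than $n$ has the same sum over $D$ and over $E$. All these generators have the same weight. Expanding the exponential about $v_j=2W$ gives
\[
|\hat\mu_D(z)-\hat\mu_E(z)|\le\frac\pi2\cdot2n\cdot\frac{(W|z^1+z^2|)^n}{n!}\le(Ct|z|)^n .
\]

(b) The generator of $D$ with $j=N/2+1$ is at distance $2t$ from the diagonal. Its distance from $E$ is at least $\pi W/N>2t$, and its distance from $A_0$ is at least $W$.

(c) Fix an increasing polynomial from $[0,1]$ onto $[0,1]$ whose first two derivatives vanish at both ends. A \emph{step} of height $H$ and width $s$ is a rescaled copy of it. Its first two derivatives are at most $CH/s$ and $CH/s^2$. We build two nondecreasing $C^2$ functions on $[0,1]$ out of steps and plateaus.

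The function $f$ vanishes on $[0,\frac12]$. On $[\frac12,1]$ it has $2^L$ plateaus of length $2^{-L}/4$, with values $\sum_{i=1}^L\epsilon_i4^{-i}$, $\epsilon_i\in\{0,1\}$, in increasing order. There are $2^{i-1}$ pairs of consecutive values that first differ in digit $i$. Each such pair differs by at most $4^{-i}$, and we join it by a step of width $2^{-i}/(2L)$. The plateaus and the steps each have total length $\frac14$, and
\[
|f'|\le CL,\qquad |f''|\le CL^2.
\]
By expansion in base $4$, the function $f(y_1)+2f(y_2)$ takes each value $j/N$, $0\le j<N$, on a square of side $2^{-L}/4$ in $[\frac12,1]^2$.

The function $g_u$ starts at $0$. On $[0,\frac14]$ it alternates between $m^2$ steps and $m^2$ plateaus, all of width $1/(8m^2)$. The plateau values are the numbers $e_{jk}+u_{jk}$, whose order does not depend on $u$. These steps have height at most $3\delta$. One more step, on $[\frac14,\frac12]$, brings $g_u$ to the value $W$, where it stays.

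Since $d-1\ge2$, we can put
\[
\phi_0(\bm y)=g_u(y_1)+W\bigl(1-\cos\bigl(\pi f(y_1)+2\pi f(y_2)\bigr)\bigr).
\]
The argument of the cosine lies in $[0,\pi]$, so $\phi_0$ is nondecreasing in each variable. It equals $v_j$ on a cube of side $2^{-L}/4$, and $e_{jk}+u_{jk}$ on a cube of side $1/(8m^2)$. These cubes are disjoint and can be chosen independently of $u$. Lemma \ref{lem:dent} gives a function $\phi^u$ with diagram $D\cup A_u$.

The first two derivatives of the dents are at most $CtN\le CW$ for $D$, and at most $C\delta m^5\le Ct$ for $A_u$. Those of $g_u$ are at most $C(\delta m^4+W)$. Therefore
\[
0\le\phi^u\le3W,\qquad|\nabla\phi^u|\le CWL,\qquad\|\nabla^2\phi^u\|\le CWL^2.
\]
The Hessian of $(\phi^u)^2$ thus has norm at most $CW^2L^2=Cc_0^2$. The normal derivatives of $\phi^u$ vanish by construction, so $\phi^u$ is admissible when $c_0$ is small. By Lemma \ref{lem:slab}, $D_q(Z_{\phi^u})=D\cup A_u$.

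Let $h_u$ be the function $h$ associated with $\phi^u$. It is jointly continuous in $u$ and $\bm x$. For a finite grid $\Gamma\subset Q'\times[0,\frac12]$, put
\[
X_u=\bigl\{\bigl(\bm x,\tfrac12\pm\max(s,h_u(\bm x))\bigr):(\bm x,s)\in\Gamma\bigr\}.
\]
This family is continuous. As the grid is refined, it converges to $Z_{\phi^u}$ in the Hausdorff distance, uniformly in $u$. The stability theorem gives the claim for $X_u$. The set $Y$ is obtained in the same way from $E\cup A_0$.
\end{proof}

\subsection{Exact cancellation}

The generators $x_{jk}$ form a two-dimensional lattice. For this reason, polynomials of degree about $\sqrt M$ suffice to control $M$ features, which is the source of the exponent $2$.

\begin{lem}\label{lem:small}
Let $P(\xi_1,\xi_2)$ be a polynomial of degree at most $m$ in each variable, whose largest coefficient has modulus $1$. For $0<\varepsilon<1$, we have $|P(\mathrm e^{\ii\theta^1},\mathrm e^{\ii\theta^2})|\ge\varepsilon^{2m}$ for all $\theta\in[-\pi,\pi]^2$ outside a set of area at most $Cm\varepsilon$.
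\end{lem}

\begin{proof}
The coefficients of a one-variable polynomial $\gamma\prod_l(\xi-\zeta_l)$ have modulus at most $|\gamma|\prod_l(1+|\zeta_l|)$. Moreover,
\[
|\mathrm e^{\ii\theta}-\zeta|\ge(1+|\zeta|)\,|\sin((\theta-\arg\zeta)/2)|.
\]
So, outside a set of angles of length $Cm\varepsilon$, the modulus of the polynomial is at least $\varepsilon^m$ times that of its largest coefficient. Write $P=\sum_kP_k(\xi_1)\xi_2^k$. Apply this bound to a $P_k$ containing the largest coefficient, and then to $P(\mathrm e^{\ii\theta^1},\cdot)$.
\end{proof}

\begin{lem}\label{lem:inverse}
Let $t\Lambda\le\sigma\le1/t$, and suppose that $m=\lceil\sqrt{2M}\rceil+1\le1/t$. Let $J$ be the derivative at $0$ of the map $u\mapsto(\hat\mu_{A_u}(z_a))_{a=1}^M$. With probability at least $1-t$, we have $t|z_a|\le3/\sqrt\Lambda$ for all $a$, and $J$ has a real-linear right inverse $J^+:\mathbb C^M\to\R^{m\times m}$ of norm at most $t^{-Cm}$ for the maximum norms.
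\end{lem}

\begin{proof}
Put $\alpha_a=z_a^1+z_a^2$ and $\theta_a=\delta(\alpha_a,\ m\alpha_a-z_a^1)$. Translation along the diagonal preserves the weight, so
\begin{equation}\label{eq:J}
(Ju)_a=\ii\alpha_a\exp(\ii\langle z_a,x_{00}\rangle)\sum_{j,k}w(x_{jk})u_{jk}\exp\bigl(\ii(j\theta_a^1+k\theta_a^2)\bigr).
\end{equation}
We have $M\le t^{-2}$ and $\Pr(\sigma|z_a|>3\sqrt\Lambda)=t^{9/2}$, and the density of $\alpha_a$ is at most $1/t$. Outside an event of probability $Ct^2$, we therefore have $t|z_a|\le3/\sqrt\Lambda$ and $|\alpha_a|\ge t^5$ for all $a$. In that case $\theta_a\in[-1,1]^2$ and $|\theta_a^1|\ge t^{11}$.

Write $\omega_a=(\mathrm e^{\ii\theta_a^1},\mathrm e^{\ii\theta_a^2})$. Fix $a$ and condition on the other frequencies. Since $(m-1)^2>2(M-1)$, there is a real polynomial $P_a$ of degree at most $m-2$ in each variable that vanishes at all $\omega_{a'}$ with $a'\ne a$. We normalize its largest coefficient to have modulus $1$.

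The linear map $z_a\mapsto\theta_a$ has determinant $\delta^2$, so the density of $\theta_a$ is at most $t^{-14}$. By Lemma \ref{lem:small} with $\varepsilon=t^{19}$, the probability that $\theta_a\in[-1,1]^2$ and $|P_a(\omega_a)|<t^{38m}$ is at most $Ct^4$. A union bound shows that, with probability at least $1-t$, all the preceding estimates hold and $|P_a(\omega_a)|\ge t^{38m}$ for every $a$.

For real $\lambda,\lambda'$, the polynomial $(\lambda+\lambda'\xi_1)P_a$ has degree less than $m$ in each variable and vanishes at $\omega_{a'}$ for $a'\neq a$. Since $|\sin\theta_a^1|\ge t^{11}/2$, it can take any prescribed value of modulus $1$ at $\omega_a$, with $|\lambda|,|\lambda'|\le Ct^{-38m-11}$. Divide its coefficients by $\alpha_aw(x_{jk})$, which has modulus at least $ct^{6p+5}$, and use the result as $u$ in \eqref{eq:J}. This gives preimages of norm at most $t^{-Cm}$ for the $2M$ real basis vectors of $\mathbb C^M$. They define $J^+$.
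\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collision}]
Take $m=\lceil\sqrt{2M}\rceil+1$, and work on the event of Lemma \ref{lem:inverse}. Let $K=t^{-C_4m}$, with $C_4\ge6$, bound the norm of $J^+$, and put $\rho=K^{-3}$. Let $n,D,E,X_u,Y$ be given by Proposition \ref{prop:pair}, with $\varepsilon<t/2$. Write
\[
B(X_u)-B(Y)=Ju+r(u).
\]
The remainder $r$ is continuous. For $\|u\|_\infty\le K^{-2}\le\delta/4$, it is the sum of three terms, each of norm at most $\rho/3$.
\begin{itemize}
\item The difference between the features of $D$ and $E$ is at most $(C/\sqrt\Lambda)^n\le\exp(-n)$, by (a). We have $n\ge c/(t\Lambda)$ and $\log(3/\rho)\le C\sqrt M\Lambda$. So this term is at most $\rho/3$ when the constant in the assumption on $M$ is small.
\item The second order remainder in the features of $A_u$ is at most $Cm^2t^{-2}\|u\|_\infty^2\le t^{-5}K^{-4}\le\rho/3$.
\item The error from passing to the finite sets $X_u$ and $Y$ is at most $\rho/3$ when $\varepsilon$ is small enough, by (c) and \eqref{eq:cont}.
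\end{itemize}
Therefore $\eta\mapsto-r(J^+\eta)$ maps the ball $\{\eta\in\mathbb C^M:\|\eta\|_\infty\le\rho\}$ continuously into itself. By Brouwer's theorem, it has a fixed point $\eta$. For $u=J^+\eta$ we obtain
\[
B(X_u)-B(Y)=\eta+r(J^+\eta)=0 .
\]
By (b) and (c), $\dB(D_q(X_u),D_q(Y))\ge2t-2\varepsilon>t$.
\end{proof}

\subsection{Separation by the exact kernel}

\begin{cor}\label{cor:exact}
Let $d\ge3$ and fix $\sigma>0$. For all sufficiently small $t$,
\[
\exp(-C\Lambda^2/t)\le\inf d_\sigma(D_q(X),D_q(Y))\le\exp(-c/t),
\]
where the infimum is over $X,Y\in\cP$ with $\dB(D_q(X),D_q(Y))>t$.
\end{cor}

\begin{proof}
The lower bound follows from \eqref{eq:dsigma} and Lemma \ref{lem:remez}. For the upper bound, use Proposition \ref{prop:pair} with $m=1$ and $u=0$. Since $\Ex|z|^{2n}=(2/\sigma^2)^nn!$ and $n\le1/t$, property (a) gives
\[
d_\sigma(D\cup A_0,E\cup A_0)\le(Ct\sqrt n/\sigma)^n\le t^{n/4}\le\exp(-c/t).
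\]
Now let $\varepsilon\to0$ in (c), and apply (b) and \eqref{eq:cont}.
\end{proof}

\section{Conclusion and Discussions}

For $d\ge3$, $1\le q\le d-1$ and $p>d+1$, the number of random Fourier features needed to resolve the scale $t$ is $t^{-2+o(1)}$ for $t\Lambda\le\sigma\le1/t$, and $t^{-2d/(d+2)+o(1)}$ for $\sigma=t/\Lambda$. The second exponent is optimal among all continuous vectorizations. Thus the method of \cite{KFH17} can attain the best possible exponent, but not with a fixed bandwidth.

These are worst-case statements. The sets in Theorem \ref{thm:collision} depend on the sampled frequencies and may have very many points, so the theorem does not predict collisions in a given data set. Theorem \ref{thm:narrow} does not provide an efficient method of recovering a diagram. We have not determined the logarithmic factors, the behavior at other bandwidths, or the exponent for wide bandwidths in the plane, where the function $f(y_1)+2f(y_2)$ is not available.

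\appendix

\section{Area occupied by a persistence diagram}\label{sec:area}

\begin{proof}[Proof of Lemma \ref{lem:area}]
We first show that, for $0<\eta\le1$, at most $C\eta^{-d/2}$ generators of $D_q(X)$ satisfy $e^2-b^2>\eta$.

For a probability vector $\lambda$ on $X$, let $\bar\lambda$ be its mean and let $\Var\lambda=\sum_{\bm x}\lambda_{\bm x}|\bm x-\bar\lambda|^2$. For $s\in\{1,2\}$ and $\bm y\in Q$, put
\[
\Phi_s(\bm y,\lambda)=s|\bm y-\bar\lambda|^2+\Var\lambda=(s-1)|\bm y-\bar\lambda|^2+\sum_{\bm x}\lambda_{\bm x}|\bm y-\bm x|^2,
\]
and let $g_s(\bm y)=\min_\lambda\Phi_s(\bm y,\lambda)$. Then $g_1=\dist_X^2$.

The function $\Phi_s$ is convex in each argument separately. So the compact semialgebraic set $\{\Phi_s\le r\}$ projects with convex fibers onto both $\{g_s\le r\}$ and $\{\Var\le r\}$. By the Vietoris--Begle theorem, both projections induce isomorphisms in homology. They commute with inclusions, so $g_1$ and $g_2$ have the same diagram.

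The function $g_2-2|\bm y|^2$ is a minimum of affine functions, and hence concave. On the other hand,
\[
g_2(\bm y)+2|\bm y|^2=\min_\lambda\Bigl(|2\bm y-\bar\lambda|^2+\sum_{\bm x}\lambda_{\bm x}|\bm x|^2\Bigr)
\]
is a partial minimum of a jointly convex function, and hence convex. It follows that, on a simplex of diameter $h$, the function $g_2$ differs from its linear interpolant by at most $2h^2$.

Triangulate $Q$ with $C\eta^{-d/2}$ simplices of diameter at most $\sqrt\eta/2$. By stability, each generator of $g_2$ with persistence greater than $\eta$ is matched to a generator of the interpolant. The interpolant has no more generators than there are simplices, which proves the count.

Now take $\eta=t^{2-\kappa}=t^{4/(d+2)}$, which is at least $t$. The $t$-neighborhoods of the generators just counted have total area at most $Ct^2\eta^{-d/2}=C\eta$. Every other generator satisfies $e(e-b)\le\eta$. Its $t$-neighborhood therefore lies in a fixed bounded part of $\{|e||e-b|\le C\eta\}$, whose area is at most $C\eta\Lambda$.
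\end{proof}

\section{Lemmata for Theorems \ref{thm:narrow} and \ref{thm:wide}}\label{sec:lemmata}

\begin{proof}[Proof of Lemma \ref{lem:freq}]
Write $\nu=\mu_D-\mu_E$ with $\dB(D,E)>t$. After exchanging $D$ and $E$ if necessary, there is a sub-multiset $A\subset D$ of generators with persistence greater than $2t$ such that $A^t$ contains fewer than $\#A$ generators of $E$.

Indeed, suppose that no such $A$ exists in either order. By Hall's theorem, the generators of either diagram with persistence greater than $2t$ can be matched into the other diagram within distance $t$. By the Mendelsohn--Dulmage theorem \cite{MD58}, a single such matching covers both of these sets. Sending the remaining generators to the diagonal gives $\dB(D,E)\le t$, a contradiction.

Let $k=\lceil(p+3)\log_2(1/t)\rceil$. Let $\Psi$ be the convolution of $1_{A^{t/4}}$ with $k$ copies of the uniform probability density on $[-\frac t{4k},\frac t{4k}]^2$. Then $0\le\Psi\le1$, $\Psi=1$ on $A$, and $\Psi$ is supported in $A^{t/2}$, where $\pers\ge t$. Hence $f=\Psi/w$, extended by zero, satisfies
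\[
\int f\,d\nu=\sum_{x\in D}\Psi(x)-\sum_{x\in E}\Psi(x)\ge1 .
\]

For $j\le k$, the weak derivatives of $\Psi$ satisfy $\|\partial_i^j\Psi\|_\infty\le(4k/t)^j$. The function $s^p/\arctan(C_0s^p)$ is holomorphic near $[0,\sqrt d+1]$. Cauchy's estimate on discs of radius $t/2$ therefore gives $|\partial_i^j(1/w)|\le Ct^{-p}(2k/t)^j$ on the support of $\Psi$. By the Leibniz rule, $\|\partial_i^kf\|_\infty\le Ct^{-p}(6k/t)^k$. Consequently,
\[
|\hat f(z)|\le Ct^{-p}\min\Bigl\{1,\Bigl(\frac{6k}{t\|z\|_\infty}\Bigr)^k\Bigr\}.
\]
With $R=12k/t$, Fourier inversion and the bound $|\hat\nu|\le C$ yield
\[
1\le\int f\,d\nu\le Ct^{-p}R^2\Bigl(\max_{\|z\|_\infty\le R}|\hat\nu(z)|+2^{-k}\Bigr).
\]
The maximum is thus at least $ct^{p+2}\Lambda^{-2}-t^{p+3}\ge t^{p+3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We may assume that $\|f\|_1=1$. Let $\Omega=\{|z|\le t^{-2}\}$, so that $\Pr(z\notin\Omega)\le t^2$. For each power of two $\lambda\in[t,1]$, put $k=\lceil C_5\Lambda/\lambda^2\rceil$. Let $\mathcal G_\lambda$ be the family of functions
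\[
G(z)=\frac1k\sum_{j=1}^k\pm\exp(\ii\langle z,y_j\rangle),\qquad y_j\in t^4\mathbb Z^2\cap[-2,\sqrt d+2]^2 .
\]
It has at most $\exp(C\Lambda^2/\lambda^2)$ elements.

Some $G\in\mathcal G_\lambda$ satisfies $|G-\hat f|\le\lambda/4$ on $\Omega$. To see this, draw the $y_j$ independently with density $|f|$, and give them the signs of $f(y_j)$. For large $C_5$, Hoeffding's inequality shows that, with positive probability, the average is within $\lambda/8$ of $\hat f$ at all the $Ct^{-8}$ points of a $t^2$-net of $\Omega$. Passing from the net to $\Omega$ and rounding the $y_j$ add an error of at most $Ct^2\le\lambda/8$.

For $G\in\mathcal G_\lambda$, let $S_G=\{z\in\Omega:|G(z)|>\lambda/2\}$. The sample misses $S_G$ with probability at most $\exp(-M\Pr(S_G))$. Take $C_6$ large. By a union bound over $\lambda$ and $G$, with probability at least $1-t$ the sample meets every $S_G$ with $\Pr(S_G)\ge C_6\Lambda^2/(\lambda^2M)$.

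On this event, suppose that $\max_a|\hat f(z_a)|\le t/4$, and let $G$ approximate $\hat f$ as above. Then the sample misses $S_G$, while $S_G$ contains $\{z\in\Omega:|\hat f(z)|>\lambda\}$. Hence
\[
\Pr(|\hat f(z)|>\lambda)\le\frac{C_6\Lambda^2}{\lambda^2M}+t^2 .
\]
Summing over the at most $C\Lambda$ values of $\lambda$, we obtain
\[
\Ex|\hat f(z)|^2\le4t^2+\sum_\lambda4\lambda^2\Pr(|\hat f(z)|>\lambda)\le C(\Lambda^3/M+t^2).\qedhere
\]
\end{proof}

\end{document}
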